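# Inference in Panel SVARs with Two-Way Dependence: The Largest Admissible Cross-Section

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many units a heterogeneous proxy-identified panel VAR may contain before root-$NT$ inference breaks down. Let errors and proxies have $2\nu$ moments and mixing coefficients of order $r^{-\gamma}$, and put $\kappa=\gamma(1-1/\nu)$. We construct an estimator with the influence function of the mean-group estimator and prove a central limit theorem and bootstrap consistency for $N\le T^a$, for every $a<2\kappa-1$. No estimator attains a larger exponent. If each unit is also strongly mixing in the ordinary sense, the exact condition is $N=o(T^{2\kappa-1})$. Under the assumptions of Empting et al. (2026), who require $N/T\to0$, the exponent exceeds seven. The bootstrap needs no ordering of the units and allows non-vanishing heterogeneity and strong cross-sectional dependence. We also show that the joint resampling scheme of that paper triples the variance in an i.i.d. panel, so its consistency theorem fails as stated.

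## 1 Introduction

Confidence bands for structural impulse response functions (IRFs) are usually bootstrapped. For a single vector autoregression (VAR) with uncorrelated but dependent errors, Brüggemann et al. (2016) justify the moving-block bootstrap. Jentsch and Lunsford (2022) do so under identification by proxies.

Empting et al. (2026) take this approach to heterogeneous panels whose errors are dependent over units and dates. They average individual estimates as in Pesaran and Smith (1995), pool the proxy moments, and state a central limit theorem (CLT) for $N/T\to0$. Their main result, Theorem 3.1, asserts consistency of a bootstrap that resamples blocks of units and blocks of dates jointly. It assumes more than eight moments, summable cumulants up to order eight, weak dependence along a known ordering of the units, and error covariances whose dispersion is $o(T^{-1})$. Their Remark 3.4 leaves non-vanishing heterogeneity open.

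Neighbouring work relaxes some of these restrictions in other models. Gonçalves (2011) resamples whole cross-sections in panel regressions, and Higgins and Jochmans (2025) show that this reproduces the within-group bias when $N$ and $T$ are proportional. Wider panels are reached by the jackknife (Dhaene and Jochmans, 2015; Okui and Yanagi, 2019), by iterating the bootstrap (Heller and Jochmans, 2026), or by higher-order orthogonal moments for independent observations (Bonhomme et al., 2026). Hahn et al. (2026) correct the leading bias for independent, geometrically mixing units. Menzel (2021) and Hounyo and Lin (2026) give adaptive bootstraps for means with latent unit and date effects. We know of no earlier result that identifies the largest admissible cross-section under polynomial mixing and finitely many moments.

**Objective.** This article settles that question for panel SVARs and makes three contributions.

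- We give an estimator and a bootstrap that are valid up to the exponent $2\kappa-1$ (Theorems 2.1 and 3.1). Slightly more than four moments suffice if mixing is fast enough. No cumulant condition, ordering or homogeneity is needed. The target may be the average parameter of the sampled units or the population mean.
- We prove that no estimator does better (Theorem 2.2). Two panel distributions can be observationally identical for every $N$ although their common rotation matrices differ by a multiple of $T^{-\kappa}$.
- We compute the limit of the joint resampling scheme in an i.i.d. panel and find three times the correct variance (Theorem 3.2). An improvement of Theorem 3.1 of Empting et al. (2026) must therefore change the bootstrap.

Section 2 treats the model and the estimator, Section 3 treats the bootstrap, and Section 4 concludes. The appendix contains all proofs.

**Notation.** Limits are taken as $T\to\infty$. The number $N$ and the law of the panel may depend on $T$, whereas dimensions and the positive constants $c,C$ do not. We write $\lesssim$ for inequality up to such a constant and $\mathcal L_T$ for any bound of the form $C(\log T)^C$. The Euclidean or Frobenius norm is $|\cdot|$ and the $L_q$-norm is $\|\cdot\|_q$. Bootstrap probability and expectation are $P^*$ and $E^*$.

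## 2 Panel vector autoregression

### 2.1 Model

For $i\le N$ and $t\le T$, we observe $L$ proxies $m_{it}$ and, together with its presample values, the $K$-variate series
$$y_{it}=A_iz_{it}+u_{it},\qquad z_{it}=(y_{i,t-1}',\dots,y_{i,t-p}')'.$$
Put $x_{it}=(u_{it}',m_{it}')'$.

**Assumption 2.1 (Panel VAR).** For each $i$, the process $(x_{it})_{t\in\mathbb Z}$ is strictly stationary. The errors are centred and serially uncorrelated with covariance $\Sigma_{u,i}\succeq cI$. The VAR is uniformly stable: $y_{it}=\sum_{h\ge0}\Xi_{ih}u_{i,t-h}$ with $|\Xi_{ih}|\le C\rho^h$ for some $\rho\in(0,1)$.

**Assumption 2.2 (Mixing and moments).** There are constants with
$$\nu>2,\qquad\gamma>4,\qquad(\gamma-1)(1-2/\nu)>2,\tag{1}$$
and an integer $G=G_T\le N$ such that the following hold.

(i) $E|x_{it}|^{2\nu}\le C$.

(ii) Each unit has an unobserved location $s_i\in\{1,\dots,G\}$, and at most $CN/G$ units share a location.

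(iii) Let $X_{st}$ collect the $x_{it}$ with $s_i=s$. For finite sets $U,U'$ of sites $(s,t)$ at sup-distance at least $r\ge1$,
$$\alpha\big(\sigma(X_U),\sigma(X_{U'})\big)\le C(\#U+\#U')\,r^{-\gamma},$$
where $\alpha$ is the strong mixing coefficient.

Dependence within a location is unrestricted. The case $G=N$ describes weak cross-sectional dependence. The case $G=1$ only asks the whole cross-section to mix over time, which permits common factors and common proxies. We write
$$n=GT,\qquad\kappa=\gamma(1-1/\nu).$$
The next assumption is optional. It removes the size factor from (iii) within a unit.

**Assumption 2.3 (Serial mixing).** For all $i$ and $r\ge1$, $\alpha(\sigma(x_{it}:t\le0),\sigma(x_{it}:t\ge r))\le Cr^{-\gamma}$.

**Remark 2.1.** The mixing and moment conditions of Empting et al. (2026) are the case $G=N$, $s_i=i$, $\nu>4$ and $\gamma>4\nu/(\nu-4)$. They imply (1) and $\kappa>4$.

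### 2.2 Identification

Let $\Phi_i=\operatorname{chol}(\Sigma_{u,i})^{-1}E(u_{it}m_{it}')$. Stack $\beta_i=\operatorname{vec}A_i$, $\sigma_i=\operatorname{vech}\Sigma_{u,i}$ and $\varphi_i=\operatorname{vec}\Phi_i$ into $\theta_i$, and put $\theta_N=N^{-1}\sum_i\theta_i$.

In the structural model of Empting et al. (2026), $u_{it}=\operatorname{chol}(\Sigma_{u,i})\mathsf Q\epsilon_{it}$ with a common orthogonal matrix $\mathsf Q$, and the proxies are correlated only with the instrumented shocks. With one proxy per instrumented shock, their pooled identification gives the corresponding columns of $\mathsf Q$ and the IRFs as
$$\mathsf Q_1=\Phi(\Phi'\Phi)^{-1/2},\qquad f_h(\theta)=\operatorname{vec}\{\Xi_h(\beta)\operatorname{chol}(\Sigma_u)\mathsf Q_1\}.$$
Here $\beta,\Sigma_u,\Phi$ are read from the averaged parameter, and $\Xi_h(\beta)$ is the implied moving-average coefficient.

### 2.3 Estimation

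Put $v_{it}=(y_{it}',z_{it}')'$ and $w_{it}=(v_{it}v_{it}',\,v_{it}m_{it}')$. We identify pairs $(\Gamma,\Upsilon)$ of this shape with points of $\mathbb R^J$ through orthonormal coordinates. For $\Gamma\succ0$, let $g(\Gamma,\Upsilon)$ stack
$$A=\Gamma_{yz}\Gamma_{zz}^{-1},\qquad\Sigma_u=\Gamma_{yy}-A\Gamma_{zy},\qquad\Phi=\operatorname{chol}(\Sigma_u)^{-1}(\Upsilon_y-A\Upsilon_z).$$
Then $\theta_i=g(\mu_i)$ with $\mu_i=Ew_{it}$. The mean-group estimator and its influence function are
$$\bar\theta=\frac1N\sum_ig\Big(\frac1T\sum_tw_{it}\Big),\qquad\psi_{it}=\nabla g(\mu_i)(w_{it}-\mu_i).$$

We replace $\bar\theta$ by an average of almost unbiased estimates. Fix an odd integer $k\ge3$ and choose a block length $\ell$ with
$$\ell/T\to0,\qquad\ell^k\ge n.\tag{2}$$
We take $T=2k\ell D$ with $D$ an integer. Otherwise discard $o(T)$ final dates, which is asymptotically immaterial by Lemma A.1. Cut the sample into $2kD$ consecutive blocks of length $\ell$. *Comb* $d\in\{1,\dots,D\}$ consists of blocks $d,d+D,\dots,d+(2k-1)D$. Its blocks are short, but their distances from each other are of order $T$.

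Let $\alpha_T=T^{-\gamma}$ if Assumption 2.3 is imposed, and $\alpha_T=\ell T^{-\gamma}$ otherwise. Fix a smooth even function $\phi$ with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$, and define
$$M=\alpha_T^{-1/\nu},\qquad\chi(x)=x\,\phi(x/M),$$
$$\mathcal K=\{(\Gamma,\Upsilon):(\log T)^{-1}I\preceq\Gamma\preceq(\log T)I,\ |\Upsilon|\le\log T\}.$$

For unit $i$ and comb $d$, let $W_1,\dots,W_{2k}$ be the block means of $w_{it}$ in time order. The pilot $\tilde\mu$ is the coordinatewise median of $W_{k+1},\dots,W_{2k}$, projected onto the convex set $\mathcal K$. Write the Taylor polynomial of $g$ of degree $k$ at $\tilde\mu$ as
$$\mathcal T(x)=\sum_{r=0}^k\sum_{j_1,\dots,j_r}q_{j_1\dots j_r}(\tilde\mu)\,x_{j_1}\cdots x_{j_r},$$
with symmetric coefficients. Now use a different block for each factor and truncate each product:
$$H=\frac1k\sum_{b=1}^k\sum_{r=0}^k\sum_{j_1,\dots,j_r}\chi\big(q_{j_1\dots j_r}(\tilde\mu)\,W_{b+1,j_1}\cdots W_{b+r,j_r}\big).\tag{3}$$
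Block indices are read modulo $k$ in $\{1,\dots,k\}$, and $\chi$ acts coordinatewise. Let $\hat\theta_{id}$ be the average of $H$ and its counterpart with the two halves of the comb exchanged. Our estimator is
$$\hat\theta=\frac1{ND}\sum_{i,d}\hat\theta_{id}.$$

**Remark 2.2.** Estimating a Taylor polynomial from separate subsamples is a known device for independent data; see Koltchinskii and Li (2023), who also truncate the final estimate, and Bonhomme et al. (2026). The pilot is a median of means (Nemirovsky and Yudin, 1983). The comb spacing and the truncation of each product at $\alpha_T^{-1/\nu}$ are what give the optimal bias under mixing.

### 2.4 Asymptotic inference

Let $\bar\psi=(NT)^{-1}\sum_{i,t}\psi_{it}$ and $V=\operatorname{Var}(\sqrt n\,\bar\psi)$.

**Theorem 2.1 (CLT).** *Suppose that Assumptions 2.1 and 2.2 and condition (2) hold, and that*
$$n\,\alpha_T^{2-2/\nu}\to0.\tag{4}$$
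*Then $V$ is bounded and*
$$\sqrt n(\hat\theta-\theta_N)=\sqrt n\,\bar\psi+o_p(1).$$
*This converges in distribution to $\mathcal N(0,V_\infty)$ along every subsequence on which $V\to V_\infty$. If $N/T\to0$, then also $\sqrt n(\hat\theta-\bar\theta)=o_p(1)$.*

**Remark 2.3.** Under Assumption 2.3, condition (4) is exactly
$$G=o(T^{2\kappa-1}),$$
and one may take $\ell\asymp T^{1/2}$ and $k>4\kappa$. Without Assumption 2.3, every $G\le T^a$ with $a<2\kappa-1$ is covered by $\ell\asymp T^\varepsilon$ and $k>2\kappa/\varepsilon$ for small $\varepsilon$. Neither choice uses $G$ or the locations. Under the conditions in Remark 2.1, $N=T^7$ is always admissible. For $G=1$ there is no restriction on $N$.

The exponent cannot be improved, even for independent units with strong proxies.

**Theorem 2.2 (Necessity of the growth condition).** *Fix $\nu,\gamma$ satisfying (1), and let $K=2$ and $L=1$. For all large $T$ and every $N$ there are finite families $\mathcal P_+$ and $\mathcal P_-$ of panel laws with the following properties.*

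(i) *Each law has independent units and satisfies Assumptions 2.1–2.3 with $G=N$ and constants free of $N,T$. It has a common rotation, and every proxy has covariance at least $1/2$ with the instrumented shock.*

(ii) *The uniform mixtures over $\mathcal P_+$ and over $\mathcal P_-$ give the same distribution to the observed sample.*

(iii) *The second coordinate $\vartheta$ of $N^{-1}\sum_i\varphi_i$ satisfies $\pm\vartheta\ge cT^{-\kappa}$ throughout $\mathcal P_\pm$. So does the second coordinate of $\mathsf Q_1$.*

*Consequently, if $NT^{1-2\kappa}\not\to0$, no estimator has centred normal limits at rate $\sqrt{NT}$, as in Theorem 2.1, along all such sequences of laws. Moreover, any interval for $\vartheta$ with coverage at least $1-\alpha_0$ on $\mathcal P_+\cup\mathcal P_-$ has, under one of these laws, length at least $2cT^{-\kappa}$ with probability at least $1-2\alpha_0$.*

Taking identical copies of each unit gives the same bound with $G$ in place of $N$. The construction uses rare crises. Each crisis is separated from normal times by more than $T$ periods, so the sample never shows which type of unit is affected in which way.

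## 3 Bootstrap inference for panel SVARs

### 3.1 Comb bootstrap

**Algorithm 1 (Comb bootstrap).**

**Step 1.** Compute the $N\times D$ array $(\hat\theta_{id})$ and its mean $\hat\theta$.

**Step 2.** Draw $d_1^*,\dots,d_D^*$ independently and uniformly from $\{1,\dots,D\}$, and set
$$\hat\theta^*=\frac1{ND}\sum_i\sum_j\hat\theta_{id_j^*}.$$

**Step 3** (population target only). Let $\hat\theta_i^{(1)}$ and $\hat\theta_i^{(2)}$ be the averages of $\hat\theta_{id}$ over $d\le D/2$ and over $d>D/2$. Let $\hat\Omega$ be the symmetric part of their sample cross-covariance over $i$, with divisor $N$. Obtain $\hat\Omega_+$ by setting negative eigenvalues to zero. Add an independent $\mathcal N(0,\hat\Omega_+/N)$ vector to $\hat\theta^*$.

**Step 4.** Repeat the draws and form intervals from the quantiles of $f_h(\hat\theta^*)-f_h(\hat\theta)$.

**Remark 3.1.** Inference from subsample estimates follows Carlstein (1986) and Ibragimov and Müller (2010), and keeping cross-sections intact follows Gonçalves (2011). Step 3 is related to the noise-corrected unit component of Menzel (2021). No VAR is re-estimated within the loop.

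### 3.2 Asymptotic bootstrap theory

The next assumption is needed only for the population target.

**Assumption 3.1 (Random parameters).** The law of the panel, called its design, is random. Given the design, the assumptions of Theorem 2.1 hold with non-random $G$ and constants. Further, $N\to\infty$ and $V-V^0\to_p0$ for a non-random sequence of covariance matrices $V^0$. The $\theta_i$ are i.i.d. with mean $\theta$ and covariance $\Omega$, and
$$E\{a'(\theta_i-\theta)\}^4\le C(a'\Omega a)^2\quad\text{for all }a.$$

The matrix $\Omega$ may be fixed, singular or zero, or may vanish at any rate. We consider two cases.

- **(a)** The target is $\theta^\bullet=\theta_N$, Step 3 is omitted, and $\mathcal V=V/n$.
- **(b)** Assumption 3.1 holds, the target is $\theta^\bullet=\theta$, Step 3 is used, and $\mathcal V=V^0/n+\Omega/N$.

**Theorem 3.1 (Bootstrap consistency).** *Suppose that the conditions of Theorem 2.1 hold, in case (a) or (b). Let $F$ be a bounded sequence of non-random matrices such that the diagonal entries of $nF\mathcal VF'$ are bounded away from zero. Then*
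$$\sup_x\Big|P^*\{F(\hat\theta^*-\hat\theta)\le x\}-P\{F(\hat\theta-\theta^\bullet)\le x\}\Big|\to_p0.$$
*Both distribution functions are uniformly approximated by that of $\mathcal N(0,F\mathcal VF')$. If $N/T\to0$, the statement remains true with $\bar\theta$ in place of $\hat\theta$ in the second probability.*

For $G=N$ and $F=I$, the last sentence gives the approximation sought by Empting et al. (2026), without their cumulant and near-homogeneity conditions.

**Corollary 3.1 (Structural IRFs).** *In case (a) or (b), let the singular values of the $\Phi$-block of $\theta^\bullet$ lie in $[\lambda,C\lambda]$, where $\lambda>0$ may tend to zero. Put $\varepsilon_T^2=\operatorname{tr}\mathcal V+1/n$. Suppose that $\varepsilon_T/\lambda\to0$ and that the diagonal entries of $\nabla f_h(\theta^\bullet)\mathcal V\nabla f_h(\theta^\bullet)'$ are at least $c\varepsilon_T^2/\lambda^2$. Then, under the conditions of Theorem 2.1 and for fixed $h$,*
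$$\sup_x\Big|P^*\{f_h(\hat\theta^*)-f_h(\hat\theta)\le x\}-P\{f_h(\hat\theta)-f_h(\theta^\bullet)\le x\}\Big|\to_p0.$$

In case (a) with $G=N$, the strength condition is $NT\lambda^2\to\infty$. Every individual proxy may thus be weaker than $T^{-1/2}$.

### 3.3 Joint resampling of units and dates

Algorithm 1 of Empting et al. (2026) independently draws circular blocks of $b_1$ units and moving blocks of $b_2$ dates. This gives index maps $i\mapsto i^*$ and $t\mapsto t^*$. With least-squares residuals $\hat u_{it}$ and with $j(t)$ the position of $t$ in its block, it sets
$$u^*_{it}=\hat u_{i^*t^*}-c_{i^*j(t)},\qquad c_{ij}=\frac1{T-b_2+1}\sum_{r=0}^{T-b_2}\hat u_{i,r+j}.$$
It then generates $y_{it}^*=\hat A_iz_{it}^*+u_{it}^*$ from the observed presample and recomputes the mean-group estimator.

**Theorem 3.2 (Inconsistency of joint resampling).** *Let $K=L=p=1$, and let $y_{it}=u_{it}$ be i.i.d. uniform on $[-\sqrt3,\sqrt3]$. Let $m_{it}$ equal $u_{it}$ plus independent i.i.d. standard normal noise. Suppose that $b_1,b_2\to\infty$ divide $N,T$, respectively, and that $b_1/N$, $b_1b_2^3/T$ and $N/T$ tend to zero. Then*
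$$\sqrt{NT}(\bar\sigma-1)\to_d\mathcal N(0,4/5),$$
*whereas the conditional law of $\sqrt{NT}(\bar\sigma^*-\bar\sigma)$ converges in probability to $\mathcal N(0,12/5)$.*

**Remark 3.2.** This panel satisfies all hypotheses of Theorem 3.1 of Empting et al. (2026). The true-error version of $\bar\sigma$ used there also has limit $\mathcal N(0,4/5)$, so that theorem fails. The factor three is familiar from resampling rows and columns for a sample mean (McCullagh, 2000; Owen, 2007). Theorem 3.2 shows that it survives blocking and the recursive design. It also agrees with Table 2 of Empting et al. (2026): for i.i.d. errors, $N=100$ and $T=500$, the impact intervals from joint and temporal block resampling have lengths 9.3 and 5.4, a ratio close to $\sqrt3$.

## 4 Conclusion

Under two-way dependence with polynomial mixing, the largest admissible number of effective units has exponent $2\gamma(1-1/\nu)-1$. Below it, the comb estimator retains the mean-group influence function, and its bootstrap covers both the sampled and the population mean. Above it, no method gives root-$NT$ inference uniformly over the model.

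The threshold is exact under Assumption 2.3. Without that assumption, we determine only its exponent. The truncation uses lower bounds on $\nu$ and $\gamma$, and we have not studied data-driven tuning or finite-sample performance.

## Appendix A. Detailed proofs

We use two standard inequalities (Doukhan, 1994, Section 1.2). If $\sigma(Y)$ and $\sigma(Y')$ have mixing coefficient $\alpha$, then
$$|\operatorname{Cov}(Y,Y')|\lesssim\alpha^{1-2/\nu}\|Y\|_\nu\|Y'\|_\nu.\tag{5}$$
If $Y_1,\dots,Y_m$ are complex and bounded by one, and each has coefficient at most $\alpha$ with the $\sigma$-field generated by its predecessors, then iterating the covariance inequality for bounded variables gives
$$\Big|E\prod_jY_j-\prod_jEY_j\Big|\le16m\alpha.\tag{6}$$

The spectral density of $y_{it}$ is uniformly bounded above and below. Hence all $\mu_i$ lie in a fixed compact subset of the domain of $g$, and in $\mathcal K$ for large $T$. The map $g$ is composed of arithmetic operations and square roots, whose denominators and radicands are at least $1/\mathcal L_T$ on $\mathcal K$. Its derivatives of any fixed order are therefore bounded by $\mathcal L_T$ on $\mathcal K$. By (2), $\ell\ge T^{1/k}$ and $n\le T^k$.

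Lemmas A.1–A.4 are stated and proved in Section A.5.

### A.1 Proof of Theorem 2.1

Let $a$ be a bounded non-random sequence of vectors, and put
$$\zeta_{st}=\frac GN\sum_{i:s_i=s}a'\psi_{it}.$$
These variables are regular in the sense of Section A.5. Define $S$ and $S_d$ as in Lemma A.2, so that $S=\sqrt n\,a'\bar\psi$. By Lemma A.4,
$$\sqrt{\frac nD}\,\frac1N\sum_ia'(\hat\theta_{id}-\theta_i-\Psi_i)=S_d+r_d,\qquad\sum_{d,d'}|Er_dr_{d'}|=o(D).\tag{7}$$
Indeed, the $R_{id}$ contribute $(n/D)N^{-2}\cdot ND\cdot o(N/(G\ell))=o(D)$ to the double sum, and the $\delta_{id}$ are negligible. Thus
$$\sqrt n\,a'(\hat\theta-\theta_N)=S+D^{-1/2}\sum_dr_d+\frac{\sqrt n}N\sum_ia'\Psi_i.$$
The second term vanishes in $L_2$. The third is $O(\sqrt n\,\alpha_T^{1-1/\nu}+\mathcal L_T\ell^{-1/2})=o(1)$ by (2) and (4). Lemma A.1 bounds $V$, and Lemma A.2 gives
$$E\exp\{\mathrm i\sqrt n\,a'(\hat\theta-\theta_N)\}=\exp(-a'Va/2)+o(1).\tag{8}$$

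Finally, let $N/T\to0$ and $\bar w_i=T^{-1}\sum_tw_{it}$. Since $E|\bar w_i-\mu_i|^2\lesssim1/T$, we have $\max_i|\bar w_i-\mu_i|\to_p0$. A second-order Taylor bound gives
$$\bar\theta-\theta_N-\bar\psi=O_p(1/T)=o_p(n^{-1/2}).\qquad\square$$

### A.2 Proof of Theorem 2.2

**Construction.** Put $A_i=0$ and $T'=T+p$. Independently for each unit, mark every date in $\mathbb Z$ independently with probability $T^{-\gamma-1}$. Call a date a *crisis* date if its distance to the nearest mark is at most $T'$, a *buffer* date if the distance lies in $(T',2T']$, and a *normal* date otherwise.

The crisis probability satisfies $\pi_1\asymp T^{-\gamma}$, and the normal probability is $\pi_0=1-O(T^{-\gamma})$. Let
$$M_0=T^{\gamma/\nu},\qquad\Delta=\pi_1M_0\asymp T^{-\kappa}.$$

A law in $\mathcal P_\varsigma$, $\varsigma=\pm1$, is indexed by unit types $(\tau_1,\dots,\tau_N)\in\{\pm1\}^N$. Put $c_{+1}=1/2$ and $c_{-1}=1$. Let $\xi_{it}\sim\mathcal N(0,I_3)$ be i.i.d. and independent of the marks. Define
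$$x_{it}=\begin{cases}\sqrt{M_0}\,\xi_{it,1}\,(\tfrac32\varsigma\tau_i,\ 1,\ \varsigma\tau_i)'&\text{on crisis dates},\\0&\text{on buffer dates},\\\mathsf N_{\tau_i}^{1/2}\xi_{it}&\text{on normal dates},\end{cases}$$
where
$$\pi_0\mathsf N_\tau=\begin{pmatrix}1&0&c_\tau\\0&1&0\\c_\tau&0&2\end{pmatrix}-\Delta\begin{pmatrix}9/4&0&3/2\\0&1&0\\3/2&0&1\end{pmatrix}.$$
This matrix is positive definite for large $T$ and does not depend on $\varsigma$.

**Assumptions.** Each unit is stationary. Given the marks, its observations are independent and centred, so the errors are serially uncorrelated. Also, $E|x_{it}|^{2\nu}\lesssim1+\pi_1M_0^\nu\lesssim1$.

Sets of sites at distance $r>4T'$ are independent. For $r\le4T'$, we use the following fact: a pair that coincides with an independent pair outside an event of probability $\pi$ has mixing coefficient at most $3\pi$.

All sites of $U\cup U'$ are normal except with probability $O((\#U+\#U')T^{-\gamma})$. In that case the field equals the independent field $\mathsf N_{\tau_i}^{1/2}\xi_{it}$ on these sites. This proves Assumption 2.2(iii).

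For Assumption 2.3, delete the unit's marks in $[-2T',2T']$. This changes its path with probability $O(T^{-\gamma})$ and makes the observations at $t\le0$ independent of those at $t\ge1$.

**Parameters.** Adding the crisis and normal contributions gives
$$\Sigma_{u,i}=\begin{pmatrix}1&\tfrac32\varsigma\tau_i\Delta\\\tfrac32\varsigma\tau_i\Delta&1\end{pmatrix},\qquad E(u_{it}m_{it})=\begin{pmatrix}c_{\tau_i}\\\varsigma\tau_i\Delta\end{pmatrix}.$$
For both types, $\tau(1-\tfrac32c_\tau)=c_\tau/2$. Therefore
$$\Phi_i=c_{\tau_i}\Big(1,\ \frac{\varsigma\Delta}{\sqrt{4-9\Delta^2}}\Big)'.$$
These vectors are parallel. Take their common direction as $\mathsf Q_1$ and complete it to an orthogonal matrix. The proxy is then uncorrelated with the second shock and has covariance $|\Phi_i|\ge1/2$ with the first. This proves (i) and (iii).

**Observational equivalence.** Under either mixture the types are independent fair signs, independent of the marks. The distance to the nearest mark is 1-Lipschitz in $t$. Hence the $T'$ observed dates of a unit cannot include both a crisis date and a normal date.

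Condition on the marks. If a unit has no observed crisis date, the law of its data depends only on $\tau_i$. If it has no observed normal date, the law depends only on $\varsigma\tau_i$, which is again a fair sign. In either case, the mixed law is free of $\varsigma$. This proves (ii).

**Consequences.** For any estimator $\tilde\vartheta$, one of the events $\{\tilde\vartheta\le0\}$ and $\{\tilde\vartheta>0\}$ has probability at least $1/2$ under the common mixture. So some law in $\mathcal P_+\cup\mathcal P_-$ satisfies
$$P(\tilde\vartheta-\vartheta\le-cT^{-\kappa})\ge\tfrac12\quad\text{or}\quad P(\tilde\vartheta-\vartheta\ge cT^{-\kappa})\ge\tfrac12.$$
Along a subsequence on which $\sqrt{NT}\,T^{-\kappa}$ is bounded away from zero, this excludes a centred normal limit.

An interval with coverage $1-\alpha_0$ meets each of $[cT^{-\kappa},\infty)$ and $(-\infty,-cT^{-\kappa}]$ with mixture probability at least $1-\alpha_0$. It therefore meets both with probability at least $1-2\alpha_0$, under the mixture and hence under one of its components. $\square$

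### A.3 Proofs of Theorem 3.1 and Corollary 3.1

**Step 2 of the algorithm.** Put $\hat S_d=S_d+r_d$. By (7) and Lemma A.2,
$$D^{-1}\sum_d\hat S_d^2=a'Va+o_p(1),\qquad D^{-1}\sum_d\hat S_d=o_p(1),\qquad\max_d|\hat S_d|=o_p(\sqrt D).$$
The term $\theta_i+\Psi_i$ does not depend on $d$. Before Step 3, $\sqrt n\,a'(\hat\theta^*-\hat\theta)$ is therefore $D^{-1/2}$ times a centred sum of $D$ independent draws from $(\hat S_d)$. The Lindeberg theorem yields
$$E^*\exp\{\mathrm i\sqrt n\,a'(\hat\theta^*-\hat\theta)\}=\exp(-a'Va/2)+o_p(1).\tag{9}$$
Relations (8) and (9) hold along every sequence of designs, and thus uniformly over designs.

**Case (a).** Rescale the rows of $F$ so that $F\mathcal VF'$ has unit diagonal. Then $|F|\lesssim\sqrt n$. Every subsequence has a further subsequence on which $F\mathcal VF'$ converges. By (8) and (9), both laws converge there to the same normal law. Its marginals are non-degenerate, so its distribution function is continuous and the convergence is uniform.

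**Estimation of $\Omega$.** In case (b), put $\Pi=\Omega+(N/n)I$ and note that $N/n\ge1/T$. We claim that, for every non-random sequence of unit vectors $a$,
$$a'(\hat\Omega-\Omega)a=o_p(a'\Pi a).\tag{10}$$

Let $\eta_i=a'(\theta_i-\theta_N)$. The fourth-moment condition gives $N^{-1}\sum_i\eta_i^2=(1+o_p(1))a'\Omega a$. For $j=1,2$, let $\xi_i^{(j)}$ be the average of $a'\psi_{it}$ over the combs that enter $\hat\theta_i^{(j)}$. Given the design, Lemma A.4, (2) and (4) imply, uniformly in $i$,
$$\|a'(\hat\theta_i^{(j)}-\theta_i)-\xi_i^{(j)}\|_2=o(T^{-1/2}),\qquad\|\xi_i^{(j)}\|_2\lesssim T^{-1/2}.$$
By Cauchy–Schwarz, the approximation errors contribute $o_p(a'\Pi a)$ to $a'\hat\Omega a$.

Lemma A.1 gives $\sum_{i'}|\operatorname{Cov}(\xi_i^{(j)},\xi_{i'}^{(j')})|\lesssim N/n$. Hence
$$\frac1N\sum_i\xi_i^{(j)}=O_p(n^{-1/2}),\qquad\frac1N\sum_i\eta_i\xi_i^{(j)}=O_p\big((a'\Omega a/n)^{1/2}\big).$$
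As $N\to\infty$, the terms involving these averages are negligible. It remains to show that
$$\frac1N\sum_i\xi_i^{(1)}\xi_i^{(2)}=o_p\Big(\frac N{GT}\Big).$$
The left side is $O_p(1/T)$, which suffices along subsequences with $N/G\to\infty$.

If $N/G$ is bounded, replace $a'\psi_{it}$ by its bounded approximation $(a'\psi_{it})^B$ from Section A.5. By Lemma A.1, the $L_1$ error is at most $\epsilon_B/T$, where $\epsilon_B\to0$. For fixed $B$, the mean is $o(1/T)$ by (12), applied to a single unit. Expanding the variance into products of covariances and fourth cumulants bounds it by
$$O(N^{-1}T^{-2})+N^{-2}T^{-4}\,o((NT)^2)=o(T^{-2}).$$
Letting $B\to\infty$ proves (10).

By homogeneity and polarization, (10) gives $\Pi^{-1/2}(\hat\Omega-\Omega)\Pi^{-1/2}=o_p(1)$. Consequently, $\hat\Omega\succeq-o_p(N/n)I$ and $|\hat\Omega_+-\hat\Omega|=o_p(N/n)$. Thus
$$\Pi^{-1/2}(\hat\Omega_+-\Omega)\Pi^{-1/2}=o_p(1).\tag{11}$$

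**Case (b).** Rescale $F$ as before, and pass to a subsequence with $FV^0F'/n\to\mathcal V_1$ and $F\Omega F'/N\to\mathcal V_2$. Lyapunov's theorem gives $F(\theta_N-\theta)\to_d\mathcal N(0,\mathcal V_2)$. By (8), the conditional law of $F(\hat\theta-\theta_N)$ given the design converges in probability to $\mathcal N(0,\mathcal V_1)$. Their sum therefore has limit $\mathcal N(0,\mathcal V_1+\mathcal V_2)$.

Since $F\Pi F'/N$ is bounded, (9) and (11) give the same limit for the bootstrap. We conclude as in case (a). The statement about $\bar\theta$ follows from Theorem 2.1. $\square$

**Corollary 3.1.** The map $\Phi\mapsto\Phi(\Phi'\Phi)^{-1/2}$ is smooth at matrices of full column rank and homogeneous of degree zero. On a ball of radius $c\lambda$ around $\theta^\bullet$, the first and second derivatives of $f_h$ are therefore $O(\lambda^{-1})$ and $O(\lambda^{-2})$.

Both $\hat\theta-\theta^\bullet$ and $\hat\theta^*-\hat\theta$ are $O_p(\varepsilon_T)$. The errors from linearizing at $\theta^\bullet$ are thus $O_p(\varepsilon_T^2/\lambda^2)=o_p(\varepsilon_T/\lambda)$. Apply Theorem 3.1 with $F=\lambda\nabla f_h(\theta^\bullet)$. $\square$

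### A.4 Proof of Theorem 3.2

We work under the joint law of the data and the draws. Call a family $(Z_i)$ *small* if $N^{-1}\sum_iZ_i^2=O_p(1/T)$. A small family has $\max_i|Z_i|\to_p0$, because $N/T\to0$. The average product of two small families is $O_p(1/T)$. If a small family depends only on the data, then $(Z_{i^*})$ is small as well, since each $i^*$ is uniform.

**Linearization.** Let $\bar u_i=T^{-1}\sum_tu_{it}$. The least-squares denominators tend to one uniformly in $i$, so $e_i=|\hat A_i|+|\bar u_i|+b_2/T$ is small. Put $u_{it}^\circ=u_{i^*t^*}$. Then
$$u_{it}^*=u_{it}^\circ-\hat A_{i^*}u_{i^*,t^*-1}-c_{i^*j(t)},\qquad c_{ij}=(1-\hat A_i)\bar u_i+O(b_2/T).$$
Since the errors are bounded, with probability tending to one both $u_{it}^*$ and $y_{it}^*$ equal $u_{it}^\circ+O(e_i+e_{i^*})$ for all $i$ and $t\ge1$.

For $t\ne t'$ we have $P(t^*=t'^*)\le2/T$. Expanding second moments therefore shows that the time averages of
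$$u_{it}^\circ,\qquad(u_{it}^\circ)^2-1,\qquad u_{it}^\circ u_{i^*,t^*-1},\qquad u_{it}^\circ u_{i,t-1}^\circ\ \ (t\ge2)$$
form small families. Likewise, the average of $u_{it}^\circ$ over the dates with a given position $j(t)$ has second moment $O(b_2/T)$. It follows that
$$\frac1{NT}\sum_{i,t}\{(u_{it}^*)^2-(u_{it}^\circ)^2\}=O_p\big(T^{-1}+(b_2/T)^{3/2}\big)=O_p(1/T).$$

Re-estimation subtracts $(T^{-1}\sum_tu_{it}^*y_{i,t-1}^*)^2/(T^{-1}\sum_ty_{i,t-1}^{*2})$ from the mean square of unit $i$. The numerators are squares of a small family, and the denominators tend to one uniformly. The same holds for the original sample. Hence
$$\bar\sigma=(NT)^{-1}\sum_{i,t}u_{it}^2+O_p(1/T),$$
and the first claim follows from $\operatorname{Var}(u_{it}^2)=4/5$. If $\omega_i$ and $\omega_t'$ count how often unit $i$ and date $t$ are drawn, we also obtain
$$\sqrt{NT}(\bar\sigma^*-\bar\sigma)=(NT)^{-1/2}\sum_{i,t}(\omega_i\omega_t'-1)(u_{it}^2-1)+o_p(1).$$

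**The weights.** The count $\omega_i$ is binomial with parameters $N/b_1$ and $b_1/N$. The count $\omega_t'$ is binomial with parameters $T/b_2$ and $b_2/(T-b_2+1)$, except at no more than $2b_2$ edge dates, where the success probability is smaller. All fixed moments are bounded.

Counts at least one block length apart are distinct cells of a multinomial vector. They are negatively associated (Joag-Dev and Proschan, 1983), so increasing functions of them have non-positive covariance. For an independent copy $\tilde\omega$, Chebyshev's inequality gives
$$N^{-1}\sum_i\omega_i^2\to_p2,\qquad N^{-1}\sum_i\omega_i\tilde\omega_i\to_p1,$$
and the same holds for the date counts. The counts average exactly to one, so
$$\frac1{NT}\sum_{i,t}(\omega_i\omega_t'-1)^2\to_p2\cdot2-1=3,\qquad\frac1{NT}\sum_{i,t}(\omega_i\omega_t'-1)(\tilde\omega_i\tilde\omega_t'-1)\to_p0.$$

**The conditional limit.** We use the two-copy argument of Hoeffding (1952). Given the weights, the summands are independent, and the fourth-moment Lyapunov sum is $O_p((NT)^{-1})$. Two bootstrap replicates thus converge jointly to independent $\mathcal N(0,12/5)$ variables. At each point, the conditional distribution function therefore has mean tending to the normal value and variance tending to zero. $\square$

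### A.5 Auxiliary results

Call a real variable $\zeta$ *regular at* $(s,t)$ if it is centred, $\|\zeta\|_\nu\le C$, and for every $m\ge0$ there is a centred function $\zeta^{[m]}$ of $X_{st},\dots,X_{s,t-m-p}$ with
$$\|\zeta-\zeta^{[m]}\|_\nu\le C\rho^m.$$
Truncating the moving average at lag $m$ and recentring shows that the coordinates of $w_{it}-\mu_i$ are regular at $(s_i,t)$. Regularity at a site is preserved by linear combinations whose absolute coefficients have a bounded sum.

For an integer $B$, let $\zeta^B$ be $\zeta^{[B]}$ clipped to $[-B,B]$ and recentred. Clipping is 1-Lipschitz, so $\zeta^B$ and $\zeta-\zeta^B$ are regular uniformly in $B$. Since $\nu>2$, $\|\zeta-\zeta^B\|_2\to0$ uniformly as $B\to\infty$.

**Lemma A.1 (Covariances and cumulants).** *For some $\eta>2$, regular variables at distance $r$ have covariance $O((1+r)^{-\eta})$. Consider $n'$ regular variables, with boundedly many at each site.*

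(i) *Their sum has variance $O(n')$. The sum of the differences $\zeta-\zeta^B$ has variance at most $\epsilon_Bn'$, where $\epsilon_B\to0$.*

(ii) *For fixed $B$, the absolute fourth cumulants of the $\zeta^B$ sum to $o(n'^2)$ as $n'\to\infty$.*

*Proof.* Approximate both variables with memory $m=\lceil C\log(2+r)\rceil$ and apply (5). This gives the covariance bound for every $\eta<\gamma(1-2/\nu)$, and (1) allows $\eta>2$. There are $O(1+r)$ sites at distance $r$, so (i) follows by summation and dominated convergence.

Four sites of diameter $r>0$ split into two non-empty groups at distance at least $r/3$. The cumulant would vanish if these groups were independent. By (6), each moment in its expansion differs from its value under independence by $O_B((1+r)^{-\gamma})$, and hence so does the cumulant. For $r\ge1$ there are $O(n'\min(n',r^2)^3)$ quadruples of diameter at most $r$. The sum in (ii) is therefore at most
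$$C_Bn'\sum_{r=1,2,4,\dots}\min(n',r^2)\,r^{4-\gamma}.$$
This is $o(n'^2)$ by dominated convergence, since $\gamma>4$. $\square$

**Lemma A.2 (Linear statistics).** *Let $\zeta_{st}$ be regular at $(s,t)$ for $s\le G$ and $t\le T$. Put*
$$S=n^{-1/2}\sum_{s,t}\zeta_{st},\qquad S_d=(n/D)^{-1/2}\sum_s\sum_{t\in\text{comb }d}\zeta_{st},\qquad v=\operatorname{Var}S.$$
*Then $Ee^{\mathrm iS}-e^{-v/2}\to0$, $\ D^{-1}\sum_dS_d^2-v\to_p0$, and $\max_d|S_d|=o_p(\sqrt D)$.*

*Proof.* By Lemma A.1(i), replacing $\zeta$ with $\zeta^B$ changes each of $S$, $(D^{-1}\sum_dS_d^2)^{1/2}$ and $D^{-1/2}\max_d|S_d|$ by at most $\epsilon_B^{1/2}$ in $L_2$. It suffices to treat $\zeta^B$ for fixed $B$.

The longer side of the $G\times T$ rectangle has length at least $\sqrt n$. Cut it into $m=\lceil\log n\rceil$ nearly equal slabs, separated by gaps that each occupy a fraction $m^{-2}$ of that side. The gaps contribute variance $O(1/m)$ to $S$. By (6), the characteristic function of the remaining sum factorizes over slabs up to
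$$O\big(mn(\sqrt n/m^2)^{-\gamma}\big)=o(1).$$
By Lemma A.1, the variances of the slab contributions sum to $v+o(1)$, and each has fourth moment $O(m^{-2})$. Lyapunov's theorem gives the first claim.

A displacement of size $r$ moves at most a fraction $r/\ell$ of the sites into another comb. Dominated convergence therefore gives
$$\sum_{s,s'}\ \sum_{t,t'\text{ in different combs}}|\operatorname{Cov}(\zeta_{st},\zeta_{s't'})|=o(n).\tag{12}$$
Thus $D^{-1}\sum_dS_d^2$ has mean $v+o(1)$. Its variance is
$$D^{-2}\sum_{d,d'}\big\{2\operatorname{Cov}(S_d,S_{d'})^2+\operatorname{cum}(S_d,S_d,S_{d'},S_{d'})\big\}=O(1/D)+o(1),$$
by $\sum_{d'}|\operatorname{Cov}(S_d,S_{d'})|\lesssim1$ and Lemma A.1(ii). Finally, $D^{-2}\sum_dES_d^4=O(1/D)$ proves the last claim. $\square$

**Lemma A.3 (Decoupling truncated products).** *Consider a fixed number of random vectors, each having mixing coefficient at most $\alpha$ with the $\sigma$-field generated by its predecessors. Let $\tilde E$ denote expectation under the product of their marginal laws. If $Y$ and $Y'$ are products of real functions of the separate vectors, then*
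$$|(E-\tilde E)\chi(Y)|\lesssim M\alpha,\qquad|(E-\tilde E)\chi(Y)\chi(Y')|\lesssim M^2\alpha,$$
$$E|\chi(Y)|^\nu\le\tilde E|Y|^\nu+CM^\nu\alpha.$$

*Proof.* For $q>0$, the function $s\mapsto e^{qs}\phi(e^s)$ is a Schwartz function. Fourier inversion gives an integrable $h_q$ with
$$|x|^q\phi(x)=\int|x|^{\mathrm i\tau}h_q(\tau)\,d\tau,$$
where $|0|^{\mathrm i\tau}=0$. In particular,
$$\chi(Y)=M\int\operatorname{sgn}(Y)\,|Y/M|^{\mathrm i\tau}h_1(\tau)\,d\tau.$$
For each $\tau$, the random factor is a product of functions of the separate vectors, each bounded by one. Inequality (6) gives the first bound, and the corresponding double integral gives the second. For the third, use
$$|\chi(x)|^\nu\le|x|^\nu\phi(x/(2M))\le|x|^\nu$$
and apply the representation with $q=\nu$ to the middle term. $\square$

**Lemma A.4 (Expansion of the comb estimates).** *Under Assumptions 2.1 and 2.2 and condition (2),*
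$$\hat\theta_{id}=\theta_i+\bar\psi_{id}+\Psi_i+R_{id}+\delta_{id},$$
*where $\bar\psi_{id}$ is the mean of $\psi_{it}$ over comb $d$, $\Psi_i$ is non-random, and $ER_{id}=0$. The following hold uniformly in $i,d$.*

(i) *$\|\delta_{id}\|_2=o(T^{-j})$ for every $j$.*

(ii) *$|\Psi_i|\lesssim\alpha_T^{1-1/\nu}+\mathcal L_T\ell^{-(k+1)/2}$.*

(iii) *$\sum_{i',d'}|\operatorname{Cov}(R_{id},R_{i'd'})|=o(N/(G\ell))$, and the sum restricted to $i'=i$ is $o(1/\ell)$.*

*Proof.* **Finite memory.** Replace $w_{it}$ by $\mu_i+(w_{it}-\mu_i)^{[\ell]}$. This preserves stationarity, means and regularity, and it changes the block means by $O(\rho^\ell)$ in $L_2$.

The estimate $\hat\theta_{id}$ is bounded by $CM$. On the set where all block means have norm at most $\rho^{-\ell/(2k)}$, it is Lipschitz in them with constant $\mathcal L_T\rho^{-\ell/2}$. By Chebyshev's inequality, the replacement therefore changes it by
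$$O\big(\mathcal L_T\rho^{\ell/2}+M\rho^{\ell/(2k)}\big)$$
in $L_2$. Let $\delta_{id}$ be the resulting change in $\hat\theta_{id}-\bar\psi_{id}$. This proves (i).

From now on we use the finite-memory variables. Define $\Psi_i$ and $R_{id}$ as the mean and the centred part of $\hat\theta_{id}-\theta_i-\bar\psi_{id}$. By stationarity, the mean does not depend on $d$.

Each block mean now depends on $O(\ell)$ sites, and within a comb these sets are at distance at least $cT$. The mixing coefficient between earlier and later blocks of a comb is thus $O(\alpha_T)$. By (1) and $\ell\le T$,
$$M\alpha_T=M^{1-\nu}=\alpha_T^{1-1/\nu},\qquad M^2\alpha_T=M^{2-\nu}=\alpha_T^{1-2/\nu}\le\ell^{-2}.\tag{13}$$
We treat one coordinate of $H$ and write $\mu=\mu_i$. The other half of the comb is handled in the same way.

**The pilot.** By Lemma A.1, $E|W_b-\mu|^2\lesssim1/\ell$. A coordinate of the median deviates by more than $x$ only if at least $(k+1)/2$ block means do. Chebyshev's inequality, (6) and the fact that projection onto $\mathcal K$ is non-expansive give
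$$P(|\tilde\mu-\mu|>x)\lesssim(\ell x^2)^{-(k+1)/2}+\alpha_T.$$
As $|\tilde\mu-\mu|\lesssim\log T$, integration yields
$$E|\tilde\mu-\mu|^m\le\mathcal L_T(\ell^{-m/2}+\alpha_T),\qquad1\le m\le k+1.\tag{14}$$
The coefficients $q_{j_1\dots j_r}$ are bounded by a constant near $\mu$ and by $\mathcal L_T$ on $\mathcal K$. The tail bound thus gives $E|q_{j_1\dots j_r}(\tilde\mu)|^\nu\le C$.

Let $\tilde E$ make $W_1,\dots,W_k,\tilde\mu$ independent while retaining their marginal laws. Each product $Y$ in (3) satisfies $\tilde E|Y|^\nu\le C$. Hence
$$\tilde E|Y-\chi(Y)|\lesssim M^{1-\nu},\qquad\tilde E|Y-\chi(Y)|^2\lesssim M^{2-\nu}.\tag{15}$$

**The bias.** Let $H^0$ be (3) without $\chi$, and put $e_b=W_b-\mu$ and $\bar e=k^{-1}\sum_{b\le k}e_b$. Given the pilot, $H^0$ is affine in each $W_b$, invariant under cyclic shifts, and equal to $\mathcal T(x)$ when all $W_b=x$. Therefore
$$H^0=\mathcal T(\mu)+\nabla\mathcal T(\mu)\bar e+\sum_{I\subset\{1,\dots,k\},\ \#I\ge2}\Lambda_I[(e_b)_{b\in I}],\tag{16}$$
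where the multilinear forms $\Lambda_I$ depend on the data only through $\tilde\mu$ and have norm at most $\mathcal L_T$. Taylor's theorem on $\mathcal K$ gives
$$|\mathcal T(\mu)-g(\mu)|\le\mathcal L_T|\tilde\mu-\mu|^{k+1},\qquad|\nabla\mathcal T(\mu)-\nabla g(\mu)|\le\mathcal L_T|\tilde\mu-\mu|^k.\tag{17}$$
By (16), $\tilde EH^0=E\mathcal T(\mu)$. Lemma A.3 together with (14), (15) and (17) now gives
$$|EH-g(\mu)|\lesssim M\alpha_T+M^{1-\nu}+\mathcal L_T(\ell^{-(k+1)/2}+\alpha_T).$$
This proves (ii), by (13) and $\mathcal L_T\alpha_T^{1/\nu}\to0$.

**Moments of the remainder.** Put $Z=H-g(\mu)-\nabla g(\mu)\bar e$, and define $Z^0$ likewise from $H^0$. Independence under $\tilde E$, (14), (16) and (17) give
$$\tilde E(Z^0)^2\le\mathcal L_T\big(E|\tilde\mu-\mu|^4+\ell^{-1}E|\tilde\mu-\mu|^2+\ell^{-2}\big)\le\mathcal L_T\ell^{-2}.$$

The variable $Z^0$ is a linear combination, with bounded coefficients, of the products in (3), the constant one, and the coordinates of the $W_b$. Let $Z^1$ result from applying $\chi$ to each of these terms. By (13) and (15), $\tilde E(Z^1-Z^0)^2\lesssim\ell^{-2}$. Also $E(Z-Z^1)^2\lesssim\ell^{-2}$, since this difference involves only truncation errors of single block means. Lemma A.3 gives $|(E-\tilde E)(Z^1)^2|\lesssim\ell^{-2}$.

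Together with the last bound of Lemma A.3 and $M^\nu\alpha_T=1$, these estimates show that
$$\|R_{id}\|_2\le\mathcal L_T/\ell,\qquad\|R_{id}\|_\nu\le C.\tag{18}$$

**Covariances of the remainder.** The variable $R_{id}$ depends on a set $U_{id}$ of $O(\ell)$ sites. These lie at location $s_i$, at dates in comb $d$ or at most $\ell+p$ earlier. The number of pairs $(i',d')$ with $\operatorname{dist}(U_{id},U_{i'd'})\le r$ is
$$O\big((N/G)(1+r)(1+r/\ell)\big).$$

Put $r_0=\ell^{1-\varepsilon}$. By Cauchy–Schwarz and (18), pairs at distance at most $r_0$ contribute at most $(N/G)\mathcal L_T\ell^{-1-\varepsilon}$. By (5) and (18), the other pairs contribute at most a constant times
$$\frac NG\sum_{r=r_0,2r_0,4r_0,\dots}r\Big(1+\frac r\ell\Big)(\ell r^{-\gamma})^{1-2/\nu}\lesssim\frac NG\,r_0\,(\ell r_0^{-\gamma})^{1-2/\nu}.$$
The series converges because $\gamma(1-2/\nu)>2$. As $\varepsilon\downarrow0$, the exponent of $\ell$ on the right tends to $1-(\gamma-1)(1-2/\nu)$, which is less than $-1$ by (1). For a sufficiently small fixed $\varepsilon$, both contributions are therefore $o(N/(G\ell))$. For $i'=i$, the same count holds without the factor $N/G$. This proves (iii). $\square$
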